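# Sum-Product Networks: One-Pass Inference for All Weakly Coupled Markov Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Poon and Domingos proved that a sum-product network (SPN) computes every marginal in one pass if it is complete and consistent. We show that one-pass inference reaches far beyond these conditions. Every weakly coupled Markov network on $n$ Boolean variables, whatever its graph and unary potentials, has an SPN with $O(n^3/\varepsilon^2)$ edges that computes all $3^n$ marginals within a factor $\exp(\pm\varepsilon)$. This size is optimal up to a factor $\log n$ for inverse-polynomial $\varepsilon$, and at a larger constant coupling strength all SPNs can require exponential size. For sparse, weakly coupled determinantal point processes the error can be removed, giving exactly valid SPNs of polynomial size. In both classes there are distributions on which every complete and consistent SPN of subexponential size has total variation error $1-2^{-\Omega(n)}$. All lower bounds are unconditional.

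## 1 INTRODUCTION

An SPN is a circuit of products and non-negatively weighted sums over the indicators of some variables. It is *valid* if it returns the unnormalized probability of any evidence when the indicators compatible with that evidence are set to 1. The main theorem of Poon and Domingos [14] states that two conditions suffice for validity. *Completeness* requires the children of each sum to have the same scope. *Consistency* forbids a variable to occur with opposite signs in different children of a product.

Later work suggests that little lies beyond these conditions. Consistency can be replaced by decomposability (disjoint scopes at products) at polynomial cost [13]. Completeness and decomposability are essentially necessary if validity must survive every change of the leaf functions [9]. Yet these conditions exclude some of the simplest graphical models. An Ising model on an expander cannot be approximated by a small complete and consistent SPN, however weak its constant coupling.

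Poon and Domingos observed that incomplete sums undercount and inconsistent products overcount, and they left the use of such networks for approximate inference as future work. We show that the two errors can be balanced on all evidence simultaneously. This gives a new sufficient condition for one-pass inference, which bounds the total interaction at each variable and does not restrict the graph (Theorem 1). It can be combined with completeness and consistency (Corollary 1). For a natural class of determinantal models the balance can be made exact (Theorem 2). We then show that complete and consistent SPNs are exponentially weaker on both classes (Theorem 3), and give a compilation algorithm for bounded degree. Finally, we prove that our size bound is nearly optimal and that a bound on the coupling is necessary (Theorems 4 and 5).

## 2 OVERLAPPING SUM-PRODUCT NETWORKS

Let $X_1,\dots,X_n$ be Boolean variables, with spins $\sigma_i=2X_i-1$ and indicators $x_i,\bar x_i$. We also list the indicators as $y_1,\dots,y_{2n}$. Evidence $e$ sets $(x_i,\bar x_i)$ to $(1,0)$ if $X_i=1$, to $(0,1)$ if $X_i=0$, and to $(1,1)$ if $X_i$ is unobserved. The empty evidence is $*$. For an unnormalized distribution $\Phi$, let $\Phi(e)=\sum_{x\in e}\Phi(x)$. The size of an SPN is its number of edges.

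**Definition 1** *An SPN $S$ is* $\varepsilon$-accurate *for $\Phi$ iff $\exp(-\varepsilon)\Phi(e)\le S(e)\le\exp(\varepsilon)\Phi(e)$ for all evidence $e$.*

Thus $S$ is 0-accurate exactly when it is valid and represents $\Phi$. An $\varepsilon$-accurate SPN also computes the marginals of its own distribution within a factor $\exp(\pm2\varepsilon)$.

We allow the constant 1 as a leaf. To remove it, form $x_1S|_{X_1=1}+\bar x_1S|_{X_1=0}$, and replace 1 by $x_1$ in the first copy and by $\bar x_1$ in the second. This preserves accuracy and increases the size by a constant factor.

Up to scaling, every positive Markov network can be written as

$$\Phi(x)=\pi(x)\exp(J),\qquad J=\sum_{A\neq\emptyset}J_A\prod_{i\in A}\sigma_i,$$

where $\pi$ is a product distribution with $p_i=\pi(X_i=1)\in(0,1)$. Let $q_i=1-p_i$.

**Definition 2** *The network is* weakly coupled *iff $\sum_{A\ni i}50^{|A|}|J_A|\le1$ for every $i$.*

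For an Ising model this says $\sum_j|J_{ij}|\le1/2500$, with arbitrary external fields. Up to the constant, which we have not optimized, it is Dobrushin's classical high-temperature condition.

**Theorem 1** *For every weakly coupled Markov network and every $0<\varepsilon\le1$, there is an $\varepsilon$-accurate SPN of size $O(n^3/\varepsilon^2)$. It is a product of sums of monomials in the indicators.*

The proof has three steps. We first write $\log\Phi(e)$ as a polynomial in the indicators. We then factor $\Phi(e)$ exactly into bounded polynomials with non-negative coefficients and overlapping scopes. Finally, we sample monomials from each factor.

We work with multilinear polynomials in the spins and indicators, multiplied using $\sigma_i^2=1$ and $y_\ell^2=y_\ell$. Each symbol $z$ has a weight $r_z\ge1$, and the weight $r(m)$ of a monomial is the product of the weights of its symbols. For $f=\sum_m f_m m$, define

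$$\|f\|=\sum_m|f_m|\,r(m),\qquad \|f\|_z=\sum_{m\ni z}|f_m|\,r(m),\qquad |f|=\sum_m|f_m|\,m.$$

We call $\|f\|_z$ the *load* of $z$. We have $\|fg\|\le\|f\|\|g\|$ and $\|fg\|_z\le\|f\|_z\|g\|+\|f\|\|g\|_z$. Hence, if $\varphi$ is a power series and $\varphi_+$ is obtained by taking absolute values of its coefficients,

$$\|\varphi(f)\|\le\varphi_+(\|f\|),\qquad\|\varphi(f)\|_z\le\varphi_+'(\|f\|)\,\|f\|_z.\tag{1}$$

If $H=H_0+zh$, with $H_0$ and $h$ free of $z$, then

$$\|H\|_z=r_z\|h\|,\qquad \|H\|_w=\|H_0\|_w+r_z\|h\|_w\quad(w\ne z).\tag{2}$$

The first lemma is a form of the standard cluster expansion [6]. We prove it in the norms we need.

**Lemma 1** *Give $x_i$ weight $5/p_i$ and $\bar x_i$ weight $5/q_i$. If $\Phi$ is weakly coupled, there is a polynomial $H$ in the indicators, with all loads at most 1, such that $\Phi(e)=\pi(e)\exp H(e)$ for all $e$.*

*Proof.* We have $\Phi(e)=\pi(e)\,\mathbb E_\pi[\exp J\mid e]$. Under $\pi(\cdot\mid e)$ the spins are independent, with means

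$$\mu_i=q_i-p_i+2p_ix_i-2q_i\bar x_i .$$

Note that $\|\mu_i\|\le21$. Give each spin weight 50, so that all loads of $J$ are at most 1. Starting from $H=J$, we average out one spin at a time.

Write $H=H_0+\sigma_ih$, so that $\|h\|\le1/50$. Averaging $\exp H$ over $\sigma_i$ gives $\exp H'$, where

$$H'=H_0+\log(1+u),\qquad u=\cosh h-1+\mu_i\sinh h .$$

By (1), $\|u\|\le1/2$, and $\|u\|_w\le22\|h\|_w$ for each remaining symbol $w\notin\{x_i,\bar x_i\}$. Thus $\|H'\|_w\le\|H_0\|_w+44\|h\|_w\le\|H\|_w$ by (2). The indicators $x_i,\bar x_i$ appear for the first time at this step, and their loads are at most $\|\log(1+u)\|\le\log2$. So all loads remain at most 1. □

The polynomial $H$ has coefficients of both signs. The next lemma, which is the key step, uses the unary factors in $\pi(e)$ to absorb the negative ones.

**Lemma 2** *Let $0<\theta_\ell\le1$, give $y_\ell$ weight $5/\theta_\ell$, and let $H$ be a polynomial in the indicators with all loads at most 1. Then there are a scalar $c$ and polynomials $a_\ell$ with $\|a_\ell\|\le1/2$ such that*

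$$\exp(H)\prod_\ell(1+\theta_\ell y_\ell)=\exp(c)\prod_\ell F_\ell,\qquad F_\ell=\frac{1+\theta_\ell y_\ell(1+a_\ell)}{1-|a_\ell|}.$$

*The coefficients of $F_\ell-1$ are non-negative and sum to at most 4, and $\|F_\ell\|\le17$.*

*Proof.* We eliminate one indicator $y$ at a time, and drop the index $\ell$. Write $H=H_0+yh$, so that $\|h\|\le\theta/5$, and put

$$a=\frac{1+\theta}{\theta}(\exp h-1).$$

Checking $y=0$ and $y=1$ shows that $(1+\theta y)\exp(yh)=1+\theta y(1+a)$. By (1),

$$\|a\|\le\tfrac2\theta\bigl(\exp(\theta/5)-1\bigr)\le2\bigl(\exp(1/5)-1\bigr)<\tfrac12,\qquad\|a\|_w\le\tfrac2\theta\exp(1/5)\,\|h\|_w.$$

Therefore $(1+\theta y)\exp H=F\exp H'$, where $H'=H_0+\log(1-|a|)$ is free of $y$. Since $4\exp(1/5)<5$,

$$\|H'\|_w\le\|H_0\|_w+2\|a\|_w\le\|H_0\|_w+\tfrac5\theta\|h\|_w=\|H\|_w.$$

No load has increased, so we can continue until only a scalar $c$ remains.

Let $g=\sum_{j\ge0}|a|^j$, the inverse of $1-|a|$. Then

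$$F=g+\theta y\bigl(1+g\,(|a|+a)\bigr).$$

Both $g-1$ and $|a|+a$ have non-negative coefficients, so $F-1$ does too. The value of $F$ with all indicators set to 1 is at most $2(1+3/2)=5$, and $\|F\|\le2(1+5\cdot3/2)=17$. □

*Proof of Theorem 1.* On all evidence,

$$\pi(e)=\prod_ip_iq_i\Bigl(1+\frac{p_i}{q_i}x_i\Bigr)\Bigl(1+\frac{q_i}{p_i}\bar x_i\Bigr).$$

Take $\theta=p_i$ for $x_i$ and $\theta=q_i$ for $\bar x_i$. The factor containing $y_\ell$ equals $(1+\theta_\ell y_\ell)(1+\kappa_\ell y_\ell)$, where $\kappa_\ell=\theta_\ell^2/(1-\theta_\ell^2)>0$. By Lemmas 1 and 2, for some $C>0$,

$$\Phi(e)=C\prod_{\ell=1}^{2n}(1+\kappa_\ell y_\ell)\,F_\ell .\tag{3}$$

Let $K=\lceil256n^2/\varepsilon^2\rceil$. For each $\ell$, draw $m_{\ell1},\dots,m_{\ell K}$ independently. Each draw equals a monomial $m$ with probability one quarter of its coefficient in $F_\ell-1$, and equals 0 with the remaining probability. Let $S$ be (3) with each $F_\ell$ replaced by

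$$\hat F_\ell=1+\frac4K\sum_{j=1}^Km_{\ell j}.$$

Fix $e$. The value $\hat F_\ell(e)$ is at least 1, has mean $F_\ell(e)$, and has variance at most $4/K$. Since $|\log''|\le1$ on $[1,\infty)$,

$$|\mathbb E\log S(e)-\log\Phi(e)|\le2n\cdot2/K\le\varepsilon/2 .$$

Changing one of the $2nK$ draws changes $\log S(e)$ by at most $4/K$. By the bounded differences inequality [10], $\log S(e)$ deviates from its mean by more than $\varepsilon/2$ with probability at most $2\exp(-\varepsilon^2K/(64n))\le2\exp(-4n)$. A union bound over the $3^n$ choices of $e$ shows that $S$ is $\varepsilon$-accurate with probability more than $3/4$.

Since $\deg m\le r(m)$, each draw has expected degree at most $17/4$. So the total degree of the draws is at most $17nK$ with probability at least $1/2$. Some outcome has both properties, and its size is $O(nK)$. □

The new condition combines with that of Poon and Domingos.

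**Corollary 1** *Let $T$ be an SPN of size $s$ over $n$ variables whose leaves are indicators or weakly coupled networks. Suppose $T$ is complete and consistent when each network leaf is counted as containing both indicators of each of its variables. Then the distribution defined by $T$ has an $\varepsilon$-accurate SPN of size $O(sn^3/\varepsilon^2)$.*

*Proof.* If each network leaf is replaced by its full weighted sum over states, the result is complete and consistent, hence valid [14, Theorem 1]. Instead, replace a leaf on $n_j$ variables by an $(\varepsilon n_j/n)$-accurate SPN from Theorem 1. In each term of the expansion of $T$, the network leaves have disjoint scopes by consistency. Their errors therefore add up to at most $\varepsilon$. □

We now turn to exact validity. For a symmetric matrix $M$ with eigenvalues in $[-1,1]$, the determinantal point process with kernel $(I+M)/2$ is

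$$\Phi_M(x)=2^{-n}\det\bigl(I+\operatorname{diag}(\sigma)M\bigr).$$

**Theorem 2** *Let $M$ be symmetric, with zero diagonal, at most $\Delta\ge2$ non-zero entries per row, and $\sum_j|M_{ij}|\le1/800$ for all $i$. Then $\Phi_M$ is represented by a valid SPN of size $n^{O(\log\Delta)}$.*

The proof needs two tools. The first is a grading. Adjoin a formal variable $t$ of weight $\rho\ge1$, so that $\|\sum_kt^kf_k\|=\sum_k\rho^k\|f_k\|$, and similarly for loads. The proofs of Lemmas 1 and 2 apply unchanged to series of finite norm, with $c$ now a series in $t$. If the input is divisible by $t$, so are $c$ and every $a_\ell$. The *order* of a term is its degree in $t$, and $f^{\le L}$ is the part of $f$ of order at most $L$.

Given a graph of maximum degree $\Delta$ on the variables, call a term $t^km$ *local at $i$* if $i$ and the variables of $m$ lie in a connected subgraph with at most $k$ edges. Suppose every term of $H$ is local at some vertex. When a symbol of $X_i$ is eliminated, every term of $h$ is local at $i$. Products of terms local at $i$ are local at $i$, so the supposition is preserved. Moreover, every term of $F_\ell$ is local at the variable of $y_\ell$. A connected subgraph with at most $k$ edges is traced by a walk of length at most $2k$ from any of its vertices, and each variable has three symbols. Hence

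$$\text{at most }(\Delta+1)^{2k}\,8^{k+1}\text{ terms of order }k\text{ are local at }i.\tag{4}$$

The second tool absorbs small signed errors. It adapts an idea of Hrubeš [4], who showed that if $f$ has degree $d$ and a small circuit, then $(1+\sum_ix_i)^d+\epsilon f$ has a small monotone circuit for some $\epsilon>0$. A *signed circuit* is an SPN with arbitrary real weights. Its *cost* is its value when weights are replaced by their absolute values and all indicators are set to 4. Let $V=\prod_\ell(1+y_\ell/3)$.

**Lemma 3** *If $f$ has a signed circuit of size $s$ and cost at most $\gamma$, then $V\cdot(\gamma+f)$ agrees on 0/1 inputs with an SPN of size $O(s+n^2)$.*

*Proof.* Make all nodes binary and split each into a positive and a negative part. This gives $f=f^+-f^-$, where $f^\pm$ are SPNs of size $O(s)$ whose costs sum to at most $\gamma$. For each node $g$ of $f^-$, with cost $\hat g$, we compute $g^\circ=V\cdot(\hat g-g)$ without subtraction:

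$$1^\circ=0,\qquad y_\ell^\circ=4\prod_{j\ne\ell}(1+y_j/3),\qquad(\alpha g+\beta h)^\circ=\alpha g^\circ+\beta h^\circ,\qquad(gh)^\circ=\hat h\,g^\circ+g\,h^\circ.$$

With $g=f^-$, the required function is $Vf^++g^\circ+(\gamma-\hat g)V$. □

*Proof of Theorem 2.* Let $D=\operatorname{diag}(x_i-\bar x_i)$, $P(t)=\det(I+tDM)$ and $U=\prod_\ell(1+y_\ell/2)$. The determinant is affine in each spin, and $(1+y/2)(1+y/3)=1+y$. Hence

$$4^n\Phi_M(e)=UV\,P(1).$$

We have $P=\exp H$ with $H=\sum_{k\ge1}(-1)^{k-1}t^k\operatorname{tr}((DM)^k)/k$. Its terms are local in the graph of $M$. Take all $\theta_\ell=1/2$ and $\rho=20$, so that $\|x_i-\bar x_i\|=20$. The closed walks of length $k$ that visit a given vertex have total absolute weight at most $k\,800^{-k}$. Each load of $H$ is thus at most $\sum_{k\ge1}(400/800)^k=1$, and Lemma 2 applies.

Write $F_\ell=(1+y_\ell/2)(1+b_\ell)$, where $1+b_\ell=(1+y_\ell a_\ell/3)/(1-|a_\ell|)$. Then $b_\ell$ is divisible by $t$, $\|b_\ell\|\le2(1+5/3)-1<5$, and $H=c+\sum_\ell\log(1+b_\ell)$. Put $L=\lceil\log_2(9n)\rceil$ and $N=20n$. Then

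$$H-\sum_\ell\log\bigl(1+b_\ell^{\le L}\bigr)=c^{\le L}+T,\tag{5}$$

where $T$ has only terms of order greater than $L$. Define

$$G=\prod_\ell\bigl(1+b_\ell^{\le L}\bigr),\qquad E=\bigl(\exp c^{\le L}\bigr)^{\le N},\qquad Q=(\exp T)^{\le N}.$$

The polynomial $GEQ$ agrees with $P$ through order $N$, and $\deg P\le n$. So $P=GEQ-B$, where $B$ is the part of $GEQ$ of order greater than $N$.

We represent a polynomial in $t$ by one signed circuit per coefficient, and define its cost as $\sum_k2^k\gamma_k$, where $\gamma_k$ is the cost of the circuit for order $k$. Costs add under sums, multiply under products, and do not increase under truncation. Computing traces by matrix multiplication gives $H^{\le N}$ cost at most $n\sum_{k\ge1}(16/800)^k\le n$. Writing $b_\ell^{\le L}$ as a sum of terms gives it cost at most $5\cdot2/20=1/2$. So (5), truncated at order $N$, has cost at most $n+2n\log2\le3n$. It follows that $E$ and $Q$ have cost at most $\exp(3n)$, and $G$ has cost at most $(3/2)^{2n}\le\exp(n)$. By (4), all these circuits have size $n^{O(\log\Delta)}$.

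Setting $t=1$ gives three estimates.

- $T^{\le N}(1)$ has cost at most $3n2^{-L}\le1/3$, so $Q(1)-1$ has cost at most $\exp(1/3)-1<1/2$.
- The coefficients of $c^{\le L}$ are scalars, bounded in absolute value by their costs. So the scalar $\eta=E(1)$ satisfies $\eta\ge\exp(-3n)-2^{-N}\exp(3n)\ge\exp(-3n)/2$.
- $UB(1)$ has cost at most $9^n2^{-N}\exp(7n)\le\exp(-3n)/4\le\eta/2$.

Let $W=UG(1)=\prod_\ell F_\ell^{\le L}(1)$. Each factor is 1 plus a polynomial with non-negative coefficients. So $W$ and, by telescoping, $W-1$ have SPNs of size $n^{O(\log\Delta)}$. Finally,

$$UV\,P(1)=\eta W\Bigl[V\bigl(Q(1)-\tfrac12\bigr)\Bigr]+\tfrac\eta2(W-1)V+\Bigl[V\bigl(\tfrac\eta2-UB(1)\bigr)\Bigr].$$

Lemma 3 supplies SPNs for both bracketed expressions. After scaling by $4^{-n}$, the resulting SPN equals $\Phi_M(e)$ on all evidence. □

## 3 OVERLAPPING NETWORKS AND OTHER MODELS

Complete and consistent SPNs cannot approximate these distributions even coarsely. Call a partition of the variables *balanced* if each side has at least $n/3$ of them. Let $\Gamma$ be a graph on the variables, of maximum degree $\Delta$, with at least $\alpha n$ edges across every balanced partition. Cubic expanders give such graphs with constant $\alpha>0$.

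**Theorem 3** *Let $P$ be either (a) the Ising distribution proportional to $\exp(\beta\sum_{ij\in\Gamma}\sigma_i\sigma_j)$ with $\beta\ne0$, or (b) $\Phi_M$, where $M$ is $\beta$ times the adjacency matrix of $\Gamma$ and $0<\beta\le1/(800\Delta)$. There is $c=c(\alpha,\beta,\Delta)>0$ such that the distribution of any complete and consistent SPN of size $s$ over these variables is at total variation distance at least $1-O(s)\exp(-cn)$ from $P$.*

*Proof.* Make all nodes binary. Expand from the root, following every child of a sum and one child of largest scope of a product. Stop at the first node whose scope has size at most $2n/3$. That scope has size more than $n/3$. On states this gives $S=\sum_vS_vC_v$, where $C_v$ is a weighted sum, over paths to $v$, of the product of the siblings passed at product nodes.

Suppose $X_i$ is in the scope of both $v$ and such a sibling. By consistency, only one indicator of $X_i$ occurs below $v$. By completeness, it occurs in every monomial of $S_v$. We may therefore fix $X_i$ to the corresponding value in $C_v$. Hence the distribution of $S$ is a mixture of $O(s)$ distributions $g\otimes h$, each a product across a balanced partition. One minus its distance from $P$ is at most the sum, over these components, of

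$$\sum_x\min(P,g\otimes h)\le\sum_x\sqrt{P\cdot(g\otimes h)}.\tag{6}$$

Choose greedily an induced matching of $k\ge\alpha n/(2\Delta^2)$ edges across the partition. If a $2\times2$ probability table has rank two, its entrywise square root has rank two and Frobenius norm 1, hence operator norm less than 1. For $k$ independent pairs with norms at most $\lambda<1$, the right side of (6) is at most $\lambda^k$, because operator norms multiply under tensor products.

In case (a), condition on all variables outside the matching. The pairs become independent, with rank-two tables from a finite list depending only on $\beta$ and $\Delta$, and $g\otimes h$ remains a product. Summing over the conditioning by Cauchy–Schwarz gives the bound $\lambda^k$. In case (b), marginalize to the matching, which cannot decrease the right side of (6). The pairs are then independent with tables $(1-\beta^2\sigma_i\sigma_j)/4$, and the same bound follows. □

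With Theorems 1 and 2, this gives a gap between polynomial size and size $2^{\Omega(n)}$ that persists at error $1-2^{-\Omega(n)}$. In case (b) the small SPN is exactly valid.

The method behind Theorem 3 is known. Balanced product decompositions are used by Martens and Medabalimi [9] and Bova et al. [2], and Le [7] combines them with the affinity bound for independent pairs. Leland and Choi [8] prove an approximation gap between decomposable circuits and deterministic ones. What is new here is that the small networks on the other side of the gap are ordinary SPNs with non-negative weights. They escape the necessity theorem of [9] because they rely on $y^2=y$. For the same reason, our guarantees do not extend to soft evidence.

High-temperature models of bounded degree have well-known deterministic approximation algorithms, based on correlation decay [15] or Taylor expansion [1, 12]. These use division or subtraction, and the exponent of their running time grows with the degree. Theorem 1 gives one circuit for all queries, uses neither operation, and has a fixed exponent. For determinantal point processes, Zhang et al. [16] found barriers to representation by probabilistic circuits, and probabilistic generating circuits [17] represent them using negative weights. Theorem 2 uses none.

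Equation (3) has a probabilistic reading. After normalization, each factor independently draws a set of indicators, and the probability of $e$ is the probability that all the drawn indicators are compatible with $e$. Related product forms define cumulative distribution networks [5] and Poisson representable processes [3]. The latter are always positively associated, whereas (3) allows interactions of either sign.

## 4 CONSTRUCTING OVERLAPPING NETWORKS

For arbitrary graphs, Theorem 1 is an existence result, since the factors $F_\ell$ can have exponentially many terms. Algorithm 1 makes it constructive for pairwise networks of maximum degree $\Delta\ge2$ that satisfy Definition 2 with $1/2$ in place of 1.

**Algorithm 1** CompileSPN

**Input:** A network $(\pi,J)$ as above and an accuracy $\varepsilon$.
**Output:** An $\varepsilon$-accurate SPN.

1. Set $L\leftarrow\lceil\log_2(34n/\varepsilon)\rceil$ and $H\leftarrow tJ$. Compute modulo $t^{L+1}$ throughout.
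2. For each $i$, write $H=H_0+\sigma_ih$ and set $H\leftarrow H_0+\log(\cosh h+\mu_i\sinh h)$.
3. For each $\ell$, write $H=H_0+y_\ell h$, form $a_\ell$ and $F_\ell$ as in Lemma 2, and set $H\leftarrow H_0+\log(1-|a_\ell|)$.
4. Return $C\prod_\ell(1+\kappa_\ell y_\ell)F_\ell$ at $t=1$, with $C$ chosen to match $\Phi$ on the all-zero state.

The graded lemmas apply with $\rho=2$, and the algorithm computes $F_\ell^{\le L}$ exactly. On any evidence, this is at least 1 and falls short of $F_\ell$ by at most $17\cdot2^{-L}$. The product of the truncated factors is therefore between $\exp(-\varepsilon)$ and 1 times the exact product. Matching one state then gives accuracy $\varepsilon$. By (4), the algorithm uses $(n/\varepsilon)^{O(\log\Delta)}$ arithmetic operations. The sampling step of Theorem 1 can then be applied to the truncated factors. With constant probability it gives accuracy $2\varepsilon$ and size $O(n^3/\varepsilon^2)$.

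## 5 LIMITS OF SUM-PRODUCT NETWORKS

The two lower bounds in this section apply to all SPNs, of any depth, with arbitrary non-negative real weights and no structural condition.

**Theorem 4** *Fix $a>0$. For large $n$ and $n^{-a}\le\varepsilon\le1$, there is a weakly coupled network for which every $\varepsilon$-accurate SPN has size $\Omega_a(n^3/(\varepsilon^2\log n))$.*

*Proof.* We construct many well-separated networks and then count SPNs.

Let $k=\lceil2a\rceil+4$, $m=\lfloor n/k\rfloor$ and $D=\lfloor(m/(14\cdot150^k\varepsilon))^2\rfloor$. For large $n$ we have $1\le D\le m^{k-1}$. Take $k$ disjoint groups of variables, each indexed by $\mathbb Z_m$. The tuples with one variable per group form $m^{k-1}$ orbits under the simultaneous cyclic shift. Choose $D$ orbits. This gives $N=mD=\Omega_a(n^3/\varepsilon^2)$ sets $A$, with each variable in at most $D$ of them. With $\pi$ uniform and $\tau=50^{-k}/D$, every choice $J_A=\pm\tau$ is weakly coupled. By Hoeffding's inequality and greedy selection, there are at least $\exp(N/8)$ choices that pairwise differ in at least $N/4$ places.

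For two such choices, write $J-J'=\sum_i\sigma_if_i$, where $i$ ranges over the first group. Each $f_i$ involves only the other groups and has $d_i\le D$ non-zero coefficients, all equal to $\pm2\tau$. For polynomials of degree at most $k$ in uniform spins, Bonami's inequality $\mathbb Ef^4\le9^k(\mathbb Ef^2)^2$ [11] and Hölder's inequality give $\mathbb E|f|\ge3^{-k}(\mathbb Ef^2)^{1/2}$. Thus

$$\max(J-J')\ge\sum_i\mathbb E|f_i|\ge2\tau3^{-k}\sum_i\sqrt{d_i}\ge2\tau3^{-k}\frac{N}{4\sqrt D}\ge7\varepsilon.$$

Flipping the first group shows that $\min(J-J')\le-7\varepsilon$. So no function is within a factor $\exp(\pm3\varepsilon)$ of two of the normalized distributions on all states.

Suppose each of these networks has an $\varepsilon$-accurate SPN of size at most $s\le n^3/\varepsilon^2$. Make such an SPN binary, with $s'=O(s)$ nodes. Delete identically zero nodes, and scale each node to have value 1 at $*$. All values now lie in $[0,1]$, and each sum has weights $w$ and $1-w$ with $w\le1/2$. The root is within a factor $\exp(\pm2\varepsilon)$ of the normalized distribution. Since $\sum_A|J_A|\le n$, it is always at least $\exp(-5n)$. We round the weights in two steps.

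First replace each $w<\eta=\varepsilon2^{-s'}\exp(-5n)/4$ by 0. The absolute error at a node is at most $\eta$ plus twice the largest error of its children. So the error at the root is at most $2^{s'}\eta$, and its logarithm changes by at most $\varepsilon/2$.

Next round each non-zero $w$ down to a power of $\exp(-\delta)$, where $\delta=\varepsilon/(48ns')$. For a node of value $v$, let $d=-\log v$. With the children's values held fixed, rounding multiplies both $v$ and $1-v$ by factors within $\exp(\pm\delta)$. The values 0 and 1 are unchanged. For other values, the derivative of $\log d$ with respect to $\log(v/(1-v))$ has absolute value $(1-v)/d\le1$. So $d$ changes by a factor within $\exp(\pm2\delta)$. Also, if the children's values of $d$ change by factors in $[1/\lambda,\lambda]$, so does the parent's. This is immediate for products and follows from Jensen's inequality for sums. Hence at the root, where $d\le6n$, the total change in $d$ is at most $6n(\exp(2\delta s')-1)\le\varepsilon/2$.

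The rounded SPN is within a factor $\exp(\pm3\varepsilon)$ of the normalized distribution, so different networks give different rounded SPNs. Each rounded weight has $n^{O_a(1)}$ possible values, so there are $n^{O_a(s)}$ rounded SPNs. Therefore $n^{O_a(s)}\ge\exp(N/8)$. □

The last theorem shows that bounded interactions alone do not suffice. Take a cubic expander on $\nu$ vertices, with one variable for each vertex and each edge, so that $n=5\nu/2$. Each edge $uv$ has a *check* $X_u\oplus X_v\oplus X_{uv}=0$. Let

$$\Phi_b(x)=\exp\bigl(-b\cdot\#\{\text{checks violated by }x\}\bigr).$$

For $0\le b\le10^{-6}$ this network is weakly coupled, so Theorem 1 applies.

**Theorem 5** *For every sufficiently large constant $b$, each 1-accurate SPN for $\Phi_b$ has size $2^{\Omega(n)}$.*

*Proof.* Let $\mathcal C$ be the set of the $2^\nu$ states that satisfy all checks. For a set $Y$ of variables, the *$Y$-part* of a check is the parity of its variables in $Y$.

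*Balanced partitions.* Every balanced partition $(Y,Y^c)$ splits $\Omega(n)$ checks. If both sides have at least $\nu/10$ vertex variables, this follows from expansion. Otherwise one side has fewer, and more than $(5/6-1/10-3/10)\nu$ of its edge variables have both endpoints on the other side. Choose a matching containing at least a fifth of the split edges. On $\mathcal C$, the $Y$-part of each of these checks equals $X_u$, $X_v$ or $X_u\oplus X_v$, so these parts are linearly independent. Thus there is a constant $c>0$ such that fixing all $Y$-parts leaves at most $2^{-cn}|\mathcal C|$ states of $\mathcal C$.

*Nearly complete monomials.* Choose $0<\gamma<1/2$ with $\gamma+\mathrm{ent}(\gamma)\le c/4$, where $\mathrm{ent}$ is the binary entropy. Let $S$ be 1-accurate, of size $s$, and expand it using $y^2=y$. Suppose a monomial is non-zero at $x\in\mathcal C$ and omits the set $I$ of variables. Each variable shares checks with at most six others, so some $|I|/7$ or more variables of $I$ pairwise share no check. Flipping them violates at least $|I|/7$ checks and leaves the monomial non-zero. Its coefficient is therefore at most $\exp(1-b|I|/7)$.

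At most $2^n$ monomials are non-zero at $x$, and $S(x)\ge\exp(-1)$. So for large $b$, those with $|I|<\gamma n$ contribute at least $1/4$. Summing over $x\in\mathcal C$, a single such $I$ contributes at least $2^{-\mathrm{ent}(\gamma)n}|\mathcal C|/4$. Put $S'=S\prod_{i\in I}(x_i+\bar x_i)$, and identify each state with its full monomial. Then:

- The coefficients in $S'$ of the states in $\mathcal C$ sum to at least $2^{-\mathrm{ent}(\gamma)n}|\mathcal C|/4$.
- Each of these coefficients is at most $S'(x)=S(x)\le3$.
- For large $b$, $S'(*)\le3\cdot2^{\gamma n}|\mathcal C|(1+\exp(-b))^{3\nu/2}\le3\cdot2^{2\gamma n}|\mathcal C|$.

*Decomposition.* Make $S'$ binary. Its expansion is a sum over parse trees, which select one child at each occurrence of a sum and both children at each occurrence of a product. Call a tree *large* if it mentions at least $n/3$ variables. In a large parse tree, move repeatedly to the first child with a large subtree, and stop when there is none. The subtree reached mentions between $n/3$ and $2n/3$ variables.

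The parse trees that stop at an occurrence of node $v$ are exactly those formed from two independent choices. One is a large tree at $v$ with no large child. The other is a surrounding context in which no earlier sibling of the path to $v$ is large. Their total is therefore a product $G_vH_v$, and every monomial of $G_v$ mentions between $n/3$ and $2n/3$ variables. The sum $\sum_vG_vH_v$ is coefficientwise at most $S'$, with equality on states.

*One product.* Fix $v$, and let $g_m,h_m$ be the coefficients of $G_v,H_v$. Let $A_v$ be the total coefficient of $\mathcal C$ in $G_vH_v$. By Cauchy–Schwarz,

$$A_v^2\le H_v(*)\sum_{m_0}g_{m_0}\sum_{m,m'}g_mh_{m'}\,[m_0m'\in\mathcal C]\,[mm'\in\mathcal C].$$

Fix $m_0$, and let $Y$ be the set of variables it mentions. If $m_0m'$ and $mm'$ are both in $\mathcal C$, then $m'$ mentions every variable outside $Y$, so the two states agree there. Since both satisfy all checks, they have the same $Y$-parts, and these are determined by $m_0$. So $mm'$ ranges over at most $2^{-cn}|\mathcal C|$ states, each with coefficient at most 3. Hence

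$$A_v^2\le S'(*)\cdot3\cdot2^{-cn}|\mathcal C|\le9\cdot2^{(2\gamma-c)n}|\mathcal C|^2.$$

Summing $A_v$ over the $O(s+n)$ nodes gives $2^{-\mathrm{ent}(\gamma)n}\le O(s+n)\,2^{(\gamma-c/2)n}$. Therefore $s+n=\Omega(2^{cn/4})$. □

## 6 CONCLUSION

Weak coupling is a second general condition for one-pass inference in SPNs, alongside completeness and consistency. It gives relative accuracy on all evidence, on any graph, at nearly optimal size. For sparse determinantal models it gives exact validity at polynomial size, where complete and consistent networks fail even as approximations. Open problems include locating the coupling strength at which polynomial size is lost, compiling dense networks in polynomial time, and learning overlapping networks from data.

## References

[1] A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

[2] S. Bova, F. Capelli, S. Mengel, and F. Slivovsky. Knowledge compilation meets communication complexity. *IJCAI*, 2016.

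[3] M. P. Forsström, N. Gantert, and J. E. Steif. Poisson representable processes. arXiv:2401.13412, 2024.

[4] P. Hrubeš. On ε-sensitive monotone computations. *Computational Complexity*, 2020.

[5] J. C. Huang and B. J. Frey. Cumulative distribution networks and the derivative-sum-product algorithm. *UAI*, 2008.

[6] R. Kotecký and D. Preiss. Cluster expansion for abstract polymer models. *Communications in Mathematical Physics*, 1986.

[7] A. T. Le. Continuous noisy-loop models. arXiv:2611.24213, 2026.

[8] J. Leland and Y. Choi. On the hardness of approximating distributions with tractable probabilistic models. arXiv:2506.01281, 2025.

[9] J. Martens and V. Medabalimi. On the expressive efficiency of sum product networks. arXiv:1411.7717, 2014.

[10] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[11] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

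[12] V. Patel and G. Regts. Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. *SIAM Journal on Computing*, 2017.

[13] R. Peharz, S. Tschiatschek, F. Pernkopf, and P. Domingos. On theoretical properties of sum-product networks. *AISTATS*, 2015.

[14] H. Poon and P. Domingos. Sum-product networks: A new deep architecture. *UAI*, 2011. arXiv:1202.3732.

[15] D. Weitz. Counting independent sets up to the tree threshold. *STOC*, 2006.

[16] H. Zhang, S. Holtzen, and G. Van den Broeck. On the relationship between probabilistic circuits and determinantal point processes. *UAI*, 2020.

[17] H. Zhang, B. Juba, and G. Van den Broeck. Probabilistic generating circuits. *ICML*, 2021.
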